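\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newcommand{\nc}{\mathrel{\mid\!\sim}}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\CCL}{\mathbf{CCL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fakeparagraph}[1]{\par\smallskip\noindent\textit{#1}\ \ }

\begin{document}
\title{The Size of Countermodels in Defeasible Reasoning on Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Countermodels}
\institute{}
\maketitle

\begin{abstract}
We determine how small the models in the completeness theorem for conceptual cumulative reasoning $\CC$ can be made. The number of states needed to refute a non-consequence of $n$ conditionals is, in the worst case, $2^{\frac14(\log n-\log\log n)^2+O(\log n)}$, with logarithms to base~2. The lower bound holds already over three propositional variables, and the upper bound is attained by conceptual preferential models on a single finite context. With the rule (Loop) the number is exactly $n+1$, but it remains superpolynomial if (Loop) is restricted to any fixed number of premises. Over an unbounded vocabulary, the same bounds hold for classical cumulative models.
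\keywords{Non-monotonic reasoning \and Cumulative model \and Formal concept analysis \and Small model property \and Tournament}
\end{abstract}

\section{Introduction}

Formal Concept Analysis \cite{GW} arranges objects and their features into a lattice of concepts, and lattice-based propositional logic \cite{Con} describes the strict inclusions between these concepts. Ding, Manoorkar, Switrayni and Wang \cite{DMSW} add conditionals $\phi\nc\psi$, which say that the typical objects of $\phi$ belong to $\psi$. Adapting the framework of Kraus, Lehmann and Magidor (KLM) \cite{KLM}, they introduce a cumulative system $\CC$ and its extension $\CCL$ by the rule (Loop). They prove that $\CC$ is complete for conceptual cumulative models, and even for conceptual preferential models, in which each state carries one object.

The system $\CC$ allows cyclic preferences. In the example of \cite[Section 4]{DMSW}, two reasoners combine their opinions and come to prefer the tiger to the scorpion, the scorpion to the sparrow, and the sparrow to the tiger. However, a model must be \emph{smooth}: for every formula, each state satisfying it must be minimal among such states or have a minimal one preferred to it. A concept containing all three animals therefore calls for a further state (see Section~\ref{sec:example}). A knowledge base can contain exponentially many cycles, and the states added for some of them can create new ones. How many states are needed in the end?

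Let $N(n)$ be the least number of states that suffices to refute any conditional not derivable in $\CC$ from $n$ given conditionals. The canonical models of \cite{DMSW} are infinite in general and give no bound. We determine $N(n)$ up to a polynomial factor:
\[
N(n)=2^{\frac14(\log n-\log\log n)^2+O(\log n)}.
\]
Thus the completeness theorems for $\CC$ can be strengthened to a quasi-polynomial model property, and no further. For $\CCL$ the corresponding number is $n+1$. If (Loop) is allowed at most $k$ premises, for fixed $k\ge3$, its logarithm lies between $(\log n)^{1+1/(k-1)-o(1)}$ and $O((\log n)^{1+1/\lfloor k/2\rfloor})$.

For the classical preferential system $\mathbf P$, small countermodels underlie the coNP bound of Lehmann and Magidor \cite{LM}. Giordano et al.\ \cite{GGOP} give decision procedures for the classical KLM systems, including $\mathbf C$ and $\mathbf{CL}$. Gabbay and Schlechta \cite{GS} study the conditions that smoothness imposes, and Carr et al.\ \cite{Carr} treat contexts with ordered preferences on objects. We know of no earlier superpolynomial lower bound or subexponential upper bound on the size of cumulative countermodels, conceptual or classical. Our bounds apply in both settings.

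The proofs reduce the question to a domination problem in directed graphs, which is related to the Alon--Saks--Seymour problem on graphs partitioned into $m$ complete bipartite graphs \cite{BLT,BBGJK,Pab}. Fox has bounded the chromatic number of such graphs by $2^{\frac14(\log m)^2+O(\log m)}$, with the same leading constant as ours. We know his result only through its statement in \cite{HMPSW}, and his proof may share ideas with Section~\ref{ssec:cc}. Our upper bound implies his, with an improved second-order term (Remark~\ref{rem:ass}).

\fakeparagraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:graphs} characterizes the size of countermodels by a parameter of directed graphs. Section~\ref{sec:bounds} estimates this parameter, and also treats strong models and conditionals without connectives. Section~\ref{sec:example} returns to the three animals, and Section~\ref{sec:conclusion} lists open questions.

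\section{Preliminaries}\label{sec:prelim}

In this section, we recall what we need from \cite{DMSW} and define the quantities to be estimated. All logarithms are to base 2.

\subsection{Formal Contexts and Lattice-based Logic}

The language $\mathcal L$ is built from countably many variables with $\bot,\top,\wedge,\vee$. We write $\phi\vdash\psi$ if $\phi\le\psi$ holds in all bounded lattices. An empty conjunction is $\top$. A \emph{filter} is a set of formulas that contains $\top$, is closed under $\wedge$, and is upward closed under $\vdash$. We put $[\sigma)=\{\tau\mid\sigma\vdash\tau\}$.

A \emph{formal context} $(A,X,I)$ consists of objects $A$, features $X$ and a relation $I\subseteq A\times X$. A \emph{concept} is a pair $(B,Y)$ in which the \emph{extension} $B$ is the set of objects having all features in $Y$, and the \emph{intension} $Y$ is the set of features common to $B$. Meets of concepts intersect extensions, and joins intersect intensions. A \emph{polarity-based model} is a context with an assignment of concepts to variables, extended homomorphically to $\mathcal L$. We write $a\Vdash\phi$ if $a$ is in the extension of $\phi$. A \emph{pointed} model has a distinguished object, at which formulas are evaluated.

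The next lemma is a finite form of the usual canonical context. It takes the place of the supernormal models of \cite{DMSW}.

\begin{lemma}\label{lem:context}
Let $\Sigma\subseteq\mathcal L$ be finite and closed under subformulas, and let $A$ be a set of filters containing $[\sigma)$ for all $\sigma\in\Sigma$. There is a polarity-based model with objects $A$ and features $\Sigma$ such that:
\begin{enumerate}
\item for $F\in A$ and $\sigma\in\Sigma$, we have $F\Vdash\sigma$ iff $\sigma\in F$;
\item if $F\in A$ is the intersection of filters $F_i\in A$, then for every $\chi\in\mathcal L$, we have $F\Vdash\chi$ iff $F_i\Vdash\chi$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F\mathrel I\sigma$ iff $\sigma\in F$. Give a variable $p\in\Sigma$ the concept with extension $\{F\in A\mid p\in F\}$, and interpret other variables arbitrarily. An object satisfies $\chi$ iff it includes the intension of $\chi$, which proves item~2.

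Item~1 follows by induction on $\sigma$. Variables, $\top$ and $\wedge$ are immediate. If $\bot\in\Sigma$, then $F\Vdash\bot$ iff $\Sigma\subseteq F$ iff $\bot\in F$. Let $\sigma=\sigma_1\vee\sigma_2$. By the induction hypothesis, and since $[\sigma_i)\in A$, the intension of $\sigma_i$ is $[\sigma_i)\cap\Sigma$. So the intension of $\sigma$ is $[\sigma)\cap\Sigma$, and a filter includes this set iff it contains $\sigma$. \qed
\end{proof}

\subsection{Conceptual Cumulative Reasoning}

The system $\CC$ has the axiom $\phi\nc\phi$ and the rules
\[
\frac{\phi\vdash\psi\quad\psi\vdash\phi\quad\phi\nc\chi}{\psi\nc\chi}\ \text{(LLE)}
\qquad
\frac{\phi\vdash\psi\quad\chi\nc\phi}{\chi\nc\psi}\ \text{(RW)}
\]
\[
\frac{\phi\nc\psi\quad\phi\nc\chi}{\phi\wedge\psi\nc\chi}\ \text{(CM)}
\qquad
\frac{\phi\wedge\psi\nc\chi\quad\phi\nc\psi}{\phi\nc\chi}\ \text{(Cut)}.
\]
For $2\le k\le\infty$, let $\CC_k$ extend $\CC$ by the following rules, for all finite $\ell$ with $2\le\ell\le k$:
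\[
\frac{\phi_0\nc\phi_1\quad\cdots\quad\phi_{\ell-2}\nc\phi_{\ell-1}\quad\phi_{\ell-1}\nc\phi_0}{\phi_0\nc\phi_{\ell-1}}\ (\text{Loop}_\ell).
\]
Then $\CC_2=\CC$ and $\CC_\infty=\CCL$.

Let $\nc$ be closed under $\CC$, and write $\phi\sim\psi$ if $\phi\nc\psi$ and $\psi\nc\phi$. This holds iff $\phi$ and $\psi$ have the same consequences \cite[Lemma 3]{DMSW}. The consequences of any $\phi$ form a filter. Indeed, from $\phi\nc\psi$ and $\phi\nc\chi$ we get $\phi\wedge\psi\nc\chi$, and two applications of (Cut) to $(\phi\wedge\psi)\wedge\chi\nc\psi\wedge\chi$ give $\phi\nc\psi\wedge\chi$.

\fakeparagraph{Models.}
Let $\M=(S,l,\prec)$, where $S$ is a non-empty set of states, $l$ labels each state with a set of pointed polarity-based models, and $\prec$ is any binary relation on $S$. We write $s\models\phi$ if every member of $l(s)$ satisfies $\phi$, and put $\widehat\phi=\{s\mid s\models\phi\}$. Note that $\widehat{\phi\wedge\psi}=\widehat\phi\cap\widehat\psi$. A state $s\in P\subseteq S$ is \emph{minimal} in $P$ if no $t\in P$ has $t\prec s$. The set $P$ is \emph{smooth} if every non-minimal $s\in P$ has some $t\prec s$ that is minimal in $P$.

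We call $\M$ a \emph{conceptual cumulative model} if $\widehat\phi$ is smooth for all $\phi\in\mathcal L$. It is \emph{preferential} if all labels are singletons, and \emph{ordered} if $\prec$ is a strict partial order. It is \emph{strong} if $\prec$ is asymmetric and every $\widehat\phi$ has a \emph{minimum}, that is, an element preferred to all its other elements. We put $\phi\nc_\M\psi$ if all minimal states of $\widehat\phi$ satisfy $\psi$. This relation is closed under $\CC$, and under $\CCL$ if $\M$ is ordered \cite{DMSW}. A \emph{$k$-model} is a conceptual cumulative model for which it is closed under $\CC_k$.

Our lower bounds use the following familiar consequence of smoothness (cf.~\cite{GS}).

\begin{lemma}\label{lem:smooth}
If $\phi\nc_\M\chi$, and $u\in\widehat\phi$ is minimal in $\widehat\chi$, then $u$ is minimal in $\widehat\phi$.
\end{lemma}

\begin{proof}
Otherwise some $t\prec u$ is minimal in $\widehat\phi$, and so belongs to $\widehat\chi$. \qed
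\end{proof}

\begin{definition}
Let $K$ be a set of conditionals. A \emph{countermodel} for $(K,\alpha\nc\beta)$ is a conceptual cumulative model that satisfies $K$ but not $\alpha\nc\beta$. For $n\ge1$, let $N_k(n)$ be the least $N$ with the following property: whenever $|K|\le n$ and $\alpha\nc\beta$ is not derivable from $K$ in $\CC_k$, some $k$-model with at most $N$ states is a countermodel. We put $N(n)=N_2(n)$.
\end{definition}

\section{Countermodels and Directed Graphs}\label{sec:graphs}

In this section, we express $N_k(n)$, up to a polynomial factor and a shift of $n$ by one, as an extremal parameter of finite directed graphs.

\subsection{Blocking Families}

A digraph $G=(W,\to)$ is \emph{$k$-free} if it has no closed walk of positive length at most $k$. So $2$-free means that there are no loops or opposite arcs, and $\infty$-free means acyclic. For $D\subseteq W$, let
\[
D^\to=\{j\in W\mid i\to j\text{ for all }i\in D\}.
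\]
In a $2$-free digraph, $D\cap D^\to=\emptyset$.

\begin{definition}
Let $G$ be $2$-free and $T\subseteq W$. A set $D$ \emph{blocks} $T$ if $D\subseteq T$ and $D^\to\cap T=\emptyset$. A \emph{blocking family} is a family of sets containing a blocker of every $T\subseteq W$, and $\delta(G)$ is the least size of such a family. Let $\delta_k(n)$ be the maximum of $\delta(G)$ over $k$-free digraphs with at most $n$ vertices.
\end{definition}

Every set blocks itself, and a subset of $T$ that includes a blocker of $T$ is again a blocker. In a tournament with its arcs reversed, the blockers of $T$ become the dominating sets of the subtournament on $T$.

A \emph{winner} of $T$ is a vertex $w\in T$ with $i\to w$ for all $i\in T\setminus\{w\}$. In a $2$-free digraph, $T$ has at most one winner. It is also the winner of every subset of $T$ that contains it.

\subsection{Construction of Small Models}

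\begin{definition}
A \emph{profile} is a finite non-empty family $(\Phi_i,F_i)_{i\in W}$, where each $F_i$ is a filter and $\Phi_i\subseteq F_i$ is finite. Its digraph has an arc $i\to j$ iff $i\neq j$ and $F_i\cap\Phi_j\ne\emptyset$.
\end{definition}

A profile prescribes $F_i$ as the set of consequences of the formulas in $\Phi_i$. We realize it by states that are intersections of the $F_i$. A blocking family tells us which intersections to use.

\begin{proposition}\label{prop:build}
Let $(\Phi_i,F_i)_{i\in W}$ be a profile with $|W|=m$ whose digraph $G$ is $k$-free, where $2\le k\le\infty$. Let $\Sigma$ be a finite set, closed under subformulas, that includes every $\Phi_i$. There is a preferential $k$-model $\M$ with at most $m+m^2\delta(G)$ states such that
\begin{equation}\label{eq:realize}
\phi\nc_\M\psi\quad\text{iff}\quad\psi\in F_i
\qquad(i\in W,\ \phi\in\Phi_i,\ \psi\in\Sigma).
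\end{equation}
Its labels are objects of one polarity-based model with $|\Sigma|$ features and at most $|S|+|\Sigma|$ objects. If $k=\infty$, then $m$ linearly ordered states suffice.
\end{proposition}

\begin{proof}
Fix a blocking family $\mathcal D$ of size $\delta(G)$. Let $S$ consist of the singletons of $W$ and of those sets $D\cup\{j,h\}$, with $D\in\mathcal D$ and $j,h\in W$, that have no winner. Put $F_D=\bigcap_{i\in D}F_i$. Apply Lemma~\ref{lem:context} to the filters $F_D$, $D\in S$, and $[\sigma)$, $\sigma\in\Sigma$. Label the state $D$ by the object $F_D$, and define
\[
E\prec D\quad\text{iff}\quad E\cap D^\to\neq\emptyset .
\]
For $\chi\in\mathcal L$, let $T_\chi=\{i\mid F_i\Vdash\chi\}$. By Lemma~\ref{lem:context}(2),
\[
\widehat\chi=\{D\in S\mid D\subseteq T_\chi\}.
\]
As all singletons are states, $D\in\widehat\chi$ is minimal iff it blocks $T_\chi$.

\fakeparagraph{Smoothness.}
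Write $T=T_\chi$. If $T$ is empty, so is $\widehat\chi$. Suppose that $T$ has a winner $w$. Then $\{w\}$ blocks $T$. Any other state $D\subseteq T$ omits $w$, since only singleton states have winners. Hence $w\in D^\to$ and $\{w\}\prec D$. So $\widehat\chi$ is smooth, and $\{w\}$ is its only minimal state.

Now suppose that $T$ is non-empty and has no winner. We claim that every $j\in T$ belongs to a state that blocks $T$. Take $D\in\mathcal D$ blocking $T$, and let $E=D\cup\{j\}$. If $E$ has no winner, it is the required state. If it has a winner $w$, choose $h\in T\setminus\{w\}$ with $h\not\to w$; note that $h\notin E$. A winner of $E\cup\{h\}$ would be $w$ or $h$. It is not $w$, by the choice of $h$. It is not $h$, since $h\notin D^\to$. So $E\cup\{h\}$ is the required state, and the claim holds.

If $D'\in\widehat\chi$ is not minimal, apply the claim to some $j\in T\cap(D')^\to$. This gives a minimal state preferred to $D'$. Hence $\widehat\chi$ is smooth.

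\fakeparagraph{The consequence relation.}
Put $c(T)=\{w\}$ if $T$ has the winner $w$, and $c(T)=T$ if it has none. We have shown that the union of the minimal states of $\widehat\chi$ is $c(T_\chi)$. Therefore
\[
\chi\nc_\M\chi'\quad\text{iff}\quad c(T_\chi)\subseteq T_{\chi'}.
\]
For $\phi\in\Phi_i$, Lemma~\ref{lem:context}(1) gives $T_\phi=\{j\mid\phi\in F_j\}$. This set has the winner $i$, and \eqref{eq:realize} follows.

\fakeparagraph{Loops.}
Let $\ell\le k$, and suppose that $c(T_r)\subseteq T_{r+1}$ for all $r$ modulo $\ell$. We need $c(T_0)\subseteq T_{\ell-1}$. If no $T_r$ has a winner, all these sets are equal. Otherwise, let $T_r$ have a winner $w$, and let $T_{r'}$ be the next set around the cycle that has a winner, say $w'$. Then $w\in T_{r+1}\subseteq\dots\subseteq T_{r'}$, so $w=w'$ or $w\to w'$. Since $G$ is $k$-free, all the winners that occur are the same vertex $w$. Every $T_r$ then contains $w$ and lies in a set with winner $w$. Thus $c(T_0)=\{w\}\subseteq T_{\ell-1}$.

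Finally, if $G$ is acyclic, keep only the singletons and order them linearly so that $i\to j$ implies $\{j\}\prec\{i\}$. This is an ordered model in which $\{i\}$ is the minimum of $\widehat\phi$ for all $\phi\in\Phi_i$. \qed
\end{proof}

\begin{lemma}\label{lem:profile}
Suppose that $|K|\le n$ and that $\alpha\nc\beta$ is not derivable from $K$ in $\CC_k$. Let $\Sigma$ be the set of subformulas of $K$, $\alpha$ and $\beta$. There is a profile with at most $n+1$ entries and a $k$-free digraph such that every model satisfying \eqref{eq:realize} is a countermodel for $(K,\alpha\nc\beta)$.
\end{lemma}

\begin{proof}
Let $\nc$ be the closure of $K$ under $\CC_k$. Partition the set consisting of $\alpha$ and the antecedents of $K$ into $\sim$-classes $\Phi_i$. Let $F_i$ be the common set of consequences of the members of $\Phi_i$. For this profile, \eqref{eq:realize} makes $K$ true and $\alpha\nc\beta$ false.

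Suppose that $i_0\to\dots\to i_{\ell-1}\to i_0$ with $2\le\ell\le k$. Choose $\psi_r\in F_{i_{r-1}}\cap\Phi_{i_r}$, with indices modulo $\ell$. Then $\psi_r\nc\psi_{r+1}$ for all $r$, and $(\text{Loop}_\ell)$ gives $\psi_0\sim\psi_{\ell-1}$. Hence $i_0=i_{\ell-1}$, which is impossible because the digraph has no loops. \qed
\end{proof}

\subsection{Characterization of the Size of Countermodels}

We now show that a blocking family can also be read off from any countermodel for a suitable knowledge base. Call a finite family of formulas \emph{independent} if none of them follows, under $\vdash$, from the conjunction of the others. Distinct variables are independent. By a theorem of Whitman \cite{Whi}, the free lattice on three generators has a sublattice that is free on countably many generators. So there are also arbitrarily large independent families of formulas in three variables.

Let $G=(W,\to)$ be a non-empty $2$-free digraph. Take an independent family consisting of $q$ and $p_{ij}$ for $i,j\in W$. For $j\in W$ and $T\subseteq W$, put
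\[
\phi_j=\bigwedge\{p_{ij}\mid i\ne j,\ i\not\to j\},
\qquad
\chi_T=\bigwedge\{p_{ih}\mid i\in W\setminus T,\ h\in W\},
\]
\[
K_G=\{\phi_j\nc\chi_{\{j\}}\wedge q\mid j\in W\}.
\]

\begin{proposition}\label{prop:lower}
If $G$ is $k$-free, then $\chi_\emptyset\nc q$ is not derivable from $K_G$ in $\CC_k$. Every countermodel for $(K_G,\chi_\emptyset\nc q)$ has at least $\delta(G)$ states.
\end{proposition}

\begin{proof}
Consider the profile with $\Phi_j=\{\phi_j\}$ and $F_j=[\chi_{\{j\}}\wedge q)$ for $j\in W$, and one new entry $\Phi_*=\{\chi_\emptyset\}$, $F_*=[\chi_\emptyset)$. By independence, for $i,j\in W$ we have $\phi_j\in F_i$ iff $i=j$ or $i\to j$. Also $\chi_\emptyset\notin F_i$ and $q\notin F_*$. So the digraph of the profile is $G$ together with a vertex that no arc enters, and it is $k$-free. Proposition~\ref{prop:build} gives a countermodel that is a $k$-model. This proves the first assertion.

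Let $\M$ be any countermodel. For a state $u$, put
\[
D(u)=\{i\in W\mid u\not\models p_{ih}\text{ for some }h\in W\}.
\]
Then $u\models\chi_T$ iff $D(u)\subseteq T$, and $u\models\phi_j$ whenever $j\in D(u)^\to$. We show that the sets $D(u)$ form a blocking family.

Choose $s$ minimal in $\widehat{\chi_\emptyset}$ with $s\not\models q$. The set $D(s)=\emptyset$ blocks $\emptyset$. The state $s$ belongs to every $\widehat{\phi_j}$, and it is minimal in none of them because it fails $q$.

Let $T\ne\emptyset$. For each $j\in T$ we have $\phi_j\nc_\M\chi_T$. By Lemma~\ref{lem:smooth}, the state $s\in\widehat{\chi_T}$ is not minimal in $\widehat{\chi_T}$. Take $u\prec s$ minimal in $\widehat{\chi_T}$. Then $D(u)\subseteq T$, and $D(u)\ne\emptyset$ because $s$ is minimal in $\widehat{\chi_\emptyset}$.

Suppose that $j\in T\cap D(u)^\to$. Then $u\models\phi_j$, so $u$ is minimal in $\widehat{\phi_j}$ by Lemma~\ref{lem:smooth}. Hence $u\models\chi_{\{j\}}$ and $D(u)=\{j\}$. This gives $j\to j$, a contradiction. Therefore $D(u)$ blocks $T$. \qed
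\end{proof}

Propositions~\ref{prop:build} and~\ref{prop:lower}, with Lemma~\ref{lem:profile}, give the characterization.

\begin{theorem}\label{thm:char}
For $2\le k\le\infty$ and $n\ge1$,
\[
\delta_k(n)\le N_k(n)\le(n+1)+(n+1)^2\,\delta_k(n+1).
\]
The upper bound is achieved by conceptual preferential models on a single finite context. The lower bound is witnessed by conditionals between conjunctions of variables, and also by conditionals in three variables.
\end{theorem}

\begin{remark}\label{rem:classical}
The inequalities of Theorem~\ref{thm:char} also hold for the classical system $\mathbf C$, its extensions by $(\text{Loop}_\ell)$ for $\ell\le k$, and the cumulative models of \cite{KLM}, whose labels are non-empty sets of valuations. Read `filter' as `classical theory', and take $q$ and the $p_{ij}$ to be variables. Label $D$ by the valuations satisfying at least one $F_i$ with $i\in D$. Then $D\models\chi$ iff $\chi\in F_D$, which replaces Lemma~\ref{lem:context}.

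The only other change is to delete any entry $i$ with $F_i$ inconsistent, so that labels are non-empty. Such an $i$ has arcs to all other vertices, so no other $F_j$ meets $\Phi_i$. The conditionals with antecedent in $\Phi_i$ then hold vacuously. The entry containing $\alpha$ is not deleted, since its theory omits $\beta$.
\end{remark}

\section{Bounds on the Number of States}\label{sec:bounds}

In this section, we estimate $\delta_k(n)$ and derive the main results. Throughout, $L=\log n$ and $\theta=\frac12(L-\log L)$.

\subsection{Conceptual Cumulative Reasoning}\label{ssec:cc}

For the lower bound we use a random tournament, as Erd\H{o}s \cite{Erd} did to obtain tournaments without small dominating sets.

\begin{proposition}\label{prop:tournament}
For all sufficiently large $n$, we have $\delta_2(n)\ge 2^{\theta^2}/\sqrt n$.
\end{proposition}

\begin{proof}
In a uniformly random tournament on $n$ vertices, $|D^\to|$ is binomial with mean $(n-|D|)2^{-|D|}$. If $|D|\le L/2$, this mean is at least $n2^{-|D|-1}\ge\sqrt n/2$. By Chernoff's bound, $|D^\to|$ is less than half its mean with probability at most $e^{-\sqrt n/16}$. There are at most $(n+1)^{L/2}$ such sets $D$. So for large $n$ we can fix a tournament in which
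\[
|D^\to|\ge n2^{-|D|-2}\qquad\text{whenever }|D|\le L/2 .
\]
Put each vertex into $T$ independently with probability $\rho=2^{-\theta}$. A fixed set $D$ blocks $T$ with probability $\rho^{|D|}(1-\rho)^{|D^\to|}$. If $|D|\ge\theta$, this is at most $2^{-\theta^2}$.

Otherwise write $|D|=\theta-x$ with $x>0$. Since $2^{2\theta}=n/L$, we have $\rho|D^\to|\ge L2^{x-2}$. Using $1-\rho\le2^{-\rho}$, $\theta\le L/2$ and $2^{x-1}\ge x-1$, we bound the logarithm of the probability by
\[
-\theta^2+\theta x-L2^{x-2}\le-\theta^2+\tfrac L2\,(x-2^{x-1})\le-\theta^2+\tfrac L2 .
\]
Every $T$ is blocked by some member of a blocking family, so such a family has at least $2^{\theta^2-L/2}$ members. \qed
\end{proof}

For the upper bound, we show that a set with no very small blocker has many blockers. The optimal strategy of the tournament game \cite{FR} gives a distribution from which a few samples block $T$, but it may be concentrated on few vertices. We use instead a distribution whose entropy grows with the number of samples required. Let $\mathrm H$ denote Shannon entropy.

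\begin{lemma}\label{lem:entropy}
Let $T$ be a non-empty set of vertices in a $2$-free digraph, and let $\lambda\ge1$. There are a distribution $\mu$ on $T$ and an integer $t\ge1$ such that:
\begin{enumerate}
\item for independent samples $v_1,\dots,v_t$ from $\mu$, the set $T\cap\{v_1,\dots,v_t\}^\to$ has expected size at most $\lambda$;
\item $t=1$ or $\mathrm H(\mu)\ge t-1+\log\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a distribution $\mu$ on $T$ and $j\in T$, put
\[
\pi_j=\tfrac12\mu_j+\sum_{i\in T,\ i\to j}\mu_i,\qquad
\kappa=\max\{1,\mathrm H(\mu)-\log\lambda\},\qquad
Z=\sum_{j\in T}\pi_j^\kappa .
\]
Then $0\le\pi_j\le1$ and $Z>0$. Each pair of vertices carries at most one arc, so $\sum_j\mu_j\pi_j\le\frac12(\sum_j\mu_j)^2=\frac12$.

The map $\mu\mapsto(\pi_j^\kappa/Z)_{j\in T}$ is a continuous map from the simplex of distributions to itself. Let $\mu$ be a fixed point, which exists by Brouwer's theorem. Summing over the support of $\mu$ and using concavity of the logarithm, we get
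\[
\mathrm H(\mu)=\log Z-\kappa\sum_j\mu_j\log\pi_j\ \ge\ \log Z+\kappa .
\]
Since $\kappa\ge\mathrm H(\mu)-\log\lambda$, it follows that $Z\le\lambda$.

Take $t=\lceil\kappa\rceil$. The expectation in item~1 is at most $\sum_j\pi_j^t\le Z\le\lambda$. If $t>1$, then $\mathrm H(\mu)=\kappa+\log\lambda\ge t-1+\log\lambda$. \qed
\end{proof}

The second-order term comes from removing the last $\lambda$ vertices with a single further choice. This step is the observation behind the lower bound of E.~and G.~Szekeres \cite{SS} for Sch\"utte's problem.

\begin{proposition}\label{prop:upper}
We have $\delta_2(n)\le2^{\theta^2+O(L)}$.
\end{proposition}

\begin{proof}
Let $G=(W,\to)$ be $2$-free with $1\le|W|\le n$, where $n\ge32$. Put
\[
\lambda=\lfloor L/5\rfloor,\qquad
B=\tfrac14(L+2-\log\lambda)^2+3(L+1)=\theta^2+O(L).
\]
Generate a \emph{random word} by choosing a length $\ell\ge1$ with probability $2^{-\ell}$ and then $\ell$ independent uniform letters from $W$. A given word $w$ has probability at least $(2n)^{-|w|}$. We say that a word blocks $T$ if its set of letters does.

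Fix $T\subseteq W$ with no blocker of size at most $\lambda$; in particular $T\ne\emptyset$. We claim that a random word blocks $T$ with probability at least $2^{-B}$.

Take $\mu$ and $t$ from Lemma~\ref{lem:entropy}. For $v=(v_1,\dots,v_t)\in T^t$, split $R=T\cap\{v_1,\dots,v_t\}^\to$ into $\lceil|R|/\lambda\rceil$ parts of size at most $\lambda$. No part $Q$ blocks $T$, so we can choose $z_Q\in T\cap Q^\to$. As $G$ is $2$-free, there is no arc from $z_Q$ to a member of $Q$. Appending the letters $z_Q$ to $v$ therefore gives a word $w(v)$ that blocks $T$.

The map $v\mapsto w(v)$ is injective. If $v$ has the product distribution $\mu^t$, then $\mathbb E|w(v)|\le t+2$. By Jensen's inequality, a random word blocks $T$ with probability at least
\[
\sum_{v:\ \mu^t(v)>0}(2n)^{-|w(v)|}
=\mathbb E\left[\frac{(2n)^{-|w(v)|}}{\mu^t(v)}\right]
\ge2^{\,t\mathrm H(\mu)-(t+2)(L+1)} .
\]
If $t=1$, the exponent is at least $-3(L+1)\ge-B$. If $t>1$, then
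\[
(t+2)(L+1)-t\mathrm H(\mu)\le t(L+2-\log\lambda-t)+2(L+1)\le B .
\]
This proves the claim.

Now draw $\lceil n2^B\rceil$ independent random words. For each $T$ as above, the probability that none of them blocks $T$ is at most $e^{-n}<2^{-n}$. So some outcome blocks all these sets $T$. Adding all vertex sets of size at most $\lambda$ gives a blocking family of size at most
\[
\lceil n2^B\rceil+(n+1)^{L/5}=2^{\theta^2+O(L)},
\]
as required. \qed
\end{proof}

Replacing $n$ by $n+1$ changes $\theta^2$ by $o(1)$. Theorem~\ref{thm:char}, Remark~\ref{rem:classical} and the last two propositions thus give our main result.

\begin{theorem}[Size of countermodels for $\CC$]\label{thm:main}
We have
\[
N(n)=2^{\frac14(\log n-\log\log n)^2+O(\log n)}.
\]
The upper bound is achieved by conceptual preferential models on a single finite context. The lower bound holds for conditionals between conjunctions of variables, and also for conditionals in three variables. Over an unbounded vocabulary, the same estimate holds for $\mathbf C$ and classical cumulative models.
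\end{theorem}

When $q$ and the $p_{ij}$ are variables, $K_G$ has $O(n^3)$ symbols. So the lower bound is also superpolynomial in the length of the knowledge base.

\subsection{Conceptual Cumulative Reasoning with Loop}

We next ask how much of (Loop) is needed for countermodels of polynomial size. The upper bound below uses powers of a digraph, as does a bound of Lubetzky, Shapira and Sudakov presented in \cite{KS}.

\begin{proposition}\label{prop:kupper}
For fixed finite $k\ge2$, we have $\log\delta_k(n)=O(L^{1+1/\lfloor k/2\rfloor})$.
\end{proposition}

\begin{proof}
In a $2$-free digraph with at most $n$ vertices, the whole vertex set has a blocker of size at most $L+1$. Indeed, every non-empty set $U$ contains a vertex with fewer than $|U|/2$ out-neighbours in $U$. Choose it, replace $U$ by these out-neighbours, and repeat.

Let $G$ be $k$-free with at most $n$ vertices, and put $r=\lfloor k/2\rfloor$ and $d=\lceil(L+1)^{1/r}\rceil$. Suppose that some $T$ has no blocker of size at most $d$. Then any set of at most $d$ vertices of $T$ has a common out-neighbour in $T$. Splitting into groups of size at most $d$, and doing so $r$ times, we see that any set of at most $d^r$ vertices of $T$ has walks of length exactly $r$ to a common vertex of $T$.

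Form the digraph on $T$ with an arc from $i$ to $j$ whenever $G$ has a walk of length $r$ from $i$ to $j$. It is $2$-free because $2r\le k$. Its vertex set has no blocker of size at most $d^r$, although $d^r\ge L+1$. This contradicts the first paragraph. Hence $\delta(G)\le(n+1)^d$. \qed
\end{proof}

For the lower bound we need $k$-free digraphs in which all small sets have a common out-neighbour. Anbalagan et al.\ \cite{AHL} proved that these exist, using additive number theory. We give a direct construction, since we need to control the number of vertices.

\begin{lemma}\label{lem:chains}
For integers $k,d\ge2$, there is a $k$-free digraph with at most $2^{2kd^{k-1}\log d}$ vertices in which every set of fewer than $d$ vertices has a common out-neighbour.
\end{lemma}

\begin{proof}
The vertices are the chains $Y=(Y_1\subseteq\dots\subseteq Y_k)$ of non-empty subsets of $\{1,\dots,d^k\}$ with $|Y_s|\le d^{s-1}$. Their number is at most $(d^k)^{1+d+\dots+d^{k-1}}\le2^{2kd^{k-1}\log d}$. Put
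\[
Y\to Y'\quad\text{iff}\quad Y_s\subseteq Y'_{s+1}\text{ for all }s<k,\ \text{ and }\ Y'_1\not\subseteq Y_k .
\]
A closed walk $Y^1\to\dots\to Y^\ell\to Y^1$ with $\ell\le k$ would give $Y^1_1\subseteq Y^\ell_\ell\subseteq Y^\ell_k$, contradicting its last arc.

Given a set $D$ of fewer than $d$ chains, choose a point $z$ outside $\bigcup_{Y\in D}Y_k$. Put $Y'_1=\{z\}$ and $Y'_{s+1}=\{z\}\cup\bigcup_{Y\in D}Y_s$. Then $|Y'_{s+1}|\le1+(d-1)d^{s-1}\le d^s$, so $Y'$ is a vertex, and $Y'\in D^\to$. \qed
\end{proof}

\begin{theorem}[Size of countermodels with Loop]\label{thm:loop}
We have $N_\infty(n)=n+1$. For each finite $k\ge3$, there are $c_k,C_k>0$ such that for all sufficiently large $n$,
\[
c_k\,\frac{(\log n)^{1+1/(k-1)}}{(\log\log n)^{1/(k-1)}}
\ \le\ \log N_k(n)\ \le\ C_k\,(\log n)^{1+1/\lfloor k/2\rfloor}.
\]
In particular, $N_k$ is polynomially bounded iff $k=\infty$. The same holds in the classical setting of Remark~\ref{rem:classical}.
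\end{theorem}

\begin{proof}
Lemma~\ref{lem:profile} and the last assertion of Proposition~\ref{prop:build} give $N_\infty(n)\le n+1$. A blocking family must contain $\emptyset$ and all singletons, so $N_\infty(n)\ge\delta_\infty(n)\ge n+1$.

For finite $k$, the upper bound follows from Theorem~\ref{thm:char} and Proposition~\ref{prop:kupper}. For the lower bound, let $n$ be large and put
\[
d=\big\lfloor(L/(4k\log L))^{1/(k-1)}\big\rfloor .
\]
The digraph $G_0$ of Lemma~\ref{lem:chains} has $h\le\sqrt n$ vertices. Replace each vertex by $b=\lfloor\sqrt n\rfloor$ copies, with an arc between two copies iff there is one between the originals. The resulting digraph $G$ is $k$-free and has at most $n$ vertices.

There are $b^h$ sets containing exactly one copy of each vertex. Each induces a copy of $G_0$, so its blockers have at least $d$ elements. A set with at least $d$ elements lies in at most $b^{h-d}$ of them. Hence $\delta(G)\ge b^d$, and Theorem~\ref{thm:char} applies. \qed
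\end{proof}

\subsection{Strong Models}

The canonical model of \cite{DMSW} is strong. This property can be kept at quasi-polynomial size, by a halving procedure of the kind Yannakakis \cite{Yan} used for cliques and independent sets.

\begin{theorem}\label{thm:strong}
If $|K|\le n$ and $\alpha\nc\beta$ is not derivable from $K$ in $\CC$, then there is a strong preferential countermodel with at most $(n+2)^{\log(n+1)+2}$ states. Hence the worst-case size of strong countermodels for $\CC$ is $n^{\Theta(\log n)}$.
\end{theorem}

\begin{proof}
Take the profile of Lemma~\ref{lem:profile} and enumerate its $m\le n+1$ vertices. Given a non-empty $T\subseteq W$, start with $U=W$. While $U\ne\emptyset$, consider the first $v\in U$ with fewer than $|U|/2$ out-neighbours in $U$. If $v\in T$, \emph{select} $v$ and replace $U$ by $U\cap\{v\}^\to$. Otherwise delete $v$ from $U$.

At least one and at most $\log m+1$ vertices are selected. Let $w$ be the last. A winner of $T$ stays in $U$ until it is selected, and after that $U\cap T=\emptyset$. So only $w$ can be a winner of $T$. If it is, put $g(T)=\{w\}$. If not, let $g(T)$ consist of the selected vertices and the first $h\in T\setminus\{w\}$ with $h\not\to w$. Put $g(\emptyset)=\emptyset$. Then
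\begin{equation}\label{eq:outcast}
g(T)\subseteq T'\subseteq T\quad\text{implies}\quad g(T')=g(T).
\end{equation}
Indeed, in the first case $w$ is the winner of $T'$. In the second, the procedure runs identically on $T'$ and finds the same $h$.

Let the states be the values of $g$; there are at most $(m+1)^{\log m+2}$. Label them as in Proposition~\ref{prop:build}, with $F_\emptyset=\mathcal L$. Put $E\prec E'$ iff $E\ne E'$ and $E=g(T)$ for some $T\supseteq E'$. If also $E'=g(T')$ with $T'\supseteq E$, then \eqref{eq:outcast} gives $E=g(T\cap T')=E'$. So $\prec$ is asymmetric. Moreover, $g(T_\chi)$ is the minimum of $\widehat\chi$ for every $\chi$. The model is therefore smooth and strong. It satisfies \eqref{eq:realize}, since $g(T_\phi)=\{i\}$ for $\phi\in\Phi_i$.

The lower bound follows from Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Conditionals without Connectives}

Superpolynomial growth occurs even when both sides of every conditional are variables. Here we rely on the following theorem of Pabbaraju \cite{Pab}, which sharpens \cite{BBGJK}. There is $c>0$ such that, for infinitely many $m$, some graph whose edges are partitioned into $m$ complete bipartite graphs has chromatic number at least $2^{c(\log m)^2}$.

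Let $\Gamma$ be a graph whose edges are partitioned into complete bipartite graphs with sides $(P_i,Q_i)$, $1\le i\le m$. Put $i\to j$ iff $P_i\cap Q_j\neq\emptyset$ (cf.\ the reductions in \cite{BLT}). This digraph has no loops. It has no opposite arcs either, since $v\in P_i\cap Q_j$ and $v'\in P_j\cap Q_i$ would put the edge $vv'$ into two parts.

\begin{theorem}\label{thm:atomic}
For infinitely many $n$, there are a set $K$ of at most $n$ conditionals between variables and a conditional $r\nc q$ between variables, not derivable from $K$ in $\CC$, such that every countermodel has $n^{\Omega(\log n)}$ states.
\end{theorem}

\begin{proof}
Given $\Gamma$ as above, let $K$ consist of the $O(m^2)$ conditionals
\[
r\nc y_i,\quad y_i\nc z_i,\quad z_i\nc r,\quad y_i\nc q\qquad(1\le i\le m),
\]
\[
y_i\nc y_j,\quad z_i\nc y_j\qquad(i\to j).
\]
For each of these variables $x$ other than $q$, put $\Phi_x=\{x\}$, and let $F_x$ be the filter generated by $x$ and its consequents in $K$. The digraph of this profile is $2$-free, and $q\notin F_r$. By Proposition~\ref{prop:build}, $r\nc q$ is not derivable.

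It remains to colour $\Gamma$ properly with the states of an arbitrary countermodel $\M$. Choose $s$ minimal in $\widehat r$ with $s\not\models q$. It belongs to every $\widehat{y_i}$ and is minimal in none. For a vertex $v$ of $\Gamma$, put $\chi_v=\bigwedge\{y_j\mid v\in Q_j\}$. Whenever $v\in P_i$, we have $y_i\nc_\M\chi_v$ and $z_i\nc_\M\chi_v$.

If $v$ lies in no $P_i$, put $u_v=s$. Otherwise Lemma~\ref{lem:smooth} shows that $s$ is not minimal in $\widehat{\chi_v}$, and we choose $u_v\prec s$ minimal in $\widehat{\chi_v}$. Suppose that $v\in P_i$ and $u_v\models y_i$. By Lemma~\ref{lem:smooth}, $u_v$ is minimal in $\widehat{y_i}$, so it satisfies $z_i$. By the same lemma it is minimal in $\widehat{z_i}$, so it satisfies $r$. This contradicts the minimality of $s$.

Thus $u_v\models y_i$ for $v\in Q_i$, and $u_v\not\models y_i$ for $v\in P_i$. So $v\mapsto u_v$ is a proper colouring, and Pabbaraju's theorem completes the proof. \qed
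\end{proof}

\begin{remark}\label{rem:ass}
In the other direction, colour each vertex $v$ of $\Gamma$ by a member $D$ of a smallest blocking family that blocks $\{i\mid v\in P_i\}$. Then $i\in D^\to$ if $v\in Q_i$, and $i\notin D^\to$ if $v\in P_i$. So the colouring is proper. By Proposition~\ref{prop:upper}, the chromatic number of $\Gamma$ is at most $2^{\frac14(\log m-\log\log m)^2+O(\log m)}$.
\end{remark}

\section{Example}\label{sec:example}

In this section, we look at the smallest cycle. The second model of \cite[Section 4]{DMSW} has one state for each object of the following context.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & mammal & viviparous & oviparous & small & warm-blooded\\
\hline
Platypus & $\times$ & & $\times$ & & $\times$\\
Tiger & $\times$ & $\times$ & & & $\times$\\
Sparrow & & & $\times$ & $\times$ & $\times$\\
Scorpion & & $\times$ & & $\times$ & \\
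\hline
\end{tabular}
\end{center}

The merging rule used there gives $\text{Tiger}\prec\text{Scorpion}\prec\text{Sparrow}\prec\text{Tiger}$, with all three preferred to Platypus. The conditionals
\[
\text{small}\nc\text{viviparous},\qquad
\text{viviparous}\nc\text{warm-blooded},
\]
\[
\text{warm-blooded}\nc\text{small}
\]
hold, while $\text{small}\nc\text{warm-blooded}$ fails. But $\widehat\top$ has no minimal state, so this structure is not smooth as it stands.

Proposition~\ref{prop:build} indicates the repair. The three conditionals give a directed triangle, whose only non-empty subset without a winner is the whole triangle. We should therefore add one object, carrying just the features shared by Tiger, Sparrow and Scorpion. They share none, so we add a featureless object and prefer it to all others. It belongs only to the top concept, where it is the minimum. Every other concept contains at most two of the three animals, and $\prec$ is a linear order on its extension. We obtain a conceptual preferential model that refutes $(\text{Loop}_3)$, as \cite{DMSW} intended.

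Here one extra object is enough. For the knowledge base $K_G$ of the tournament in Proposition~\ref{prop:tournament}, every countermodel needs $n^{(1/4-o(1))\log n}$ states, however its contexts and preferences are chosen.

\section{Conclusion and Future Works}\label{sec:conclusion}

We have determined, up to a polynomial factor, the worst-case number of states in a smallest countermodel for $\CC$ and for $\mathbf C$. It is quasi-polynomial in the number of conditionals. In the conceptual setting, allowing only one object per state and one context for the whole model does not change the estimate. The full rule (Loop) reduces the number to $n+1$, while no bound on the number of its premises leaves a polynomial model property.

Three quantitative questions remain open. For strong models, and for conditionals without connectives, we have found the order of the exponent but not its leading constant; is it still $1/4$? For finite $k\ge3$, the exponents $1+1/(k-1)$ and $1+1/\lfloor k/2\rfloor$ in Theorem~\ref{thm:loop} differ; what is the true value? Finally, the blocking families of Proposition~\ref{prop:upper} are random, and we do not know how to construct families of that size deterministically in time polynomial in their size.

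\end{document}
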